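# Analysis of the Sources for Which an Information-Theoretic Blind Separation Index Has Infimum Zero

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard index for blind separation of convolutive mixtures is the sum of the marginal entropies of the outputs minus their joint entropy rate. Linear sources bring it to zero. This paper asks whether other sources can bring it arbitrarily close to zero when filters of any length and gain are allowed. The observation is assumed stationary, with finite variance, a spectral density, and a finite entropy rate. If the infimum is zero, the observation is shown to be a linear process plus an independent process of zero Kolmogorov–Sinai entropy. For independent, strongly mixing sources, the infimum is zero exactly when every source is linear. Ergodicity is not enough: a chirp in white Gaussian noise is ergodic, white, and nonlinear, yet its infimum is zero. For one channel, under a spectral domination condition, all such exceptions are characterized. Finally, near-minimizers of the index approximately recover sources that are close enough to i.i.d. with given non-Gaussian marginals, uniformly in the mixing process and the filter length.**

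***Index Terms*—Blind source separation, convolutive mixture, entropy rate, linear process, pulse compression.**

## I. Introduction

Many methods of blind source separation (BSS) try to make the outputs independent across both channels and time. They are justified for linear sources, that is, filtered independent identically distributed (i.i.d.) sequences [2], [3]. Ohata and Matsuoka [1] studied them for nonlinear sources. They normalized each source by the filter that brings it nearest to an i.i.d. sequence, and derived a condition for local stability of the resulting separator. They explained failure by the positive value that the index retains when the sources are "far from linear."

This explanation assumes that nonlinearity leaves a positive value behind. That is obvious if the infimum of the index is attained. However, the filters form a noncompact set, and a minimizing sequence may have growing length, deep notches, and unbounded gain. We therefore ask: *Which sources allow the index to be driven to zero?*

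Under the assumptions in the abstract, only a zero-entropy component can escape the index (Theorem 1). Without such a component, the residual value detects every nonlinearity (Theorem 2). Such a component really can escape, because a filter can compress it into rare pulses that marginal entropy does not register (Theorems 3 and 5).

The closest earlier work that we know is of three kinds. The results in [2]–[4] assume a linear process and prove that its representation is unique or is found by minimization. Bickel and Bühlmann [5], [6] showed that the closure of the linear processes under convergence of finite-dimensional distributions is very large. Stability under approximate independence has been studied for instantaneous mixtures [7], [8]. None of these determines the processes for which the infimum is zero.

Sections II and III fix the model and the index. Section IV analyzes a minimizing sequence, and Section V identifies its limit. Section VI gives the chirp example. Sections VII and VIII contain the discussion and conclusion.

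## II. Signals and Filters

Unless stated otherwise, processes are real, strictly stationary, and $N$-dimensional, with zero mean and finite variance. We write $\langle u,v\rangle=E[u(0)^Tv(0)]$ and $\|u\|^2=\langle u,u\rangle$.

A *filter* is a measurable matrix function $F(f)$ on $[-1/2,1/2]$ with $F(-f)=\overline{F(f)}$. Its Fourier coefficients are its *taps*, and $\|F\|_2^2=\int\operatorname{tr}FF^*$. Filters act in mean square. A filter is *unitary* (for $N=1$, *all-pass*) if $F(f)$ is unitary almost everywhere (a.e.). A *separator* is a filter with absolutely summable taps and a nowhere vanishing determinant. By Wiener's lemma, its inverse is a separator.

The output of a separator $W$ is $y=Wx$. In BSS, $x=As$, where the sources $s_j$ are independent and $A$ belongs to the same class as $W$. Theorem 1 does not need this model. The standing assumption is:

**(A)** $x$ has a spectral density $\Phi_x$, and its differential entropy rate satisfies $h[x]>-\infty$.

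A process $e$ is *elementary* if all the $e_i(t)$ are independent with unit variance. A process is *linear* if it equals $Ce$, with $e$ elementary, $\|C\|_2<\infty$, and $\det C\ne0$ a.e. We will use the following fact.

**(U)** For fixed elementary $e$, the variables $\sum a_{it}e_i(t)$ with $\sum a_{it}^2\le1$ are uniformly square integrable.

Indeed, split each $e_i(t)$ into a bounded centered part and a part of small variance. The first sum has bounded fourth moment, and the second has small variance.

The *Pinsker field* $\mathcal P$ of $x$ is generated by the finite-valued stationary functions of $x$ that have zero entropy rate. We need the following classical facts [9], [10].

- **(P1)** Every finite-valued $\mathcal P$-measurable process has zero entropy rate. Conditioning on $\mathcal P$ does not change the entropy rate of a finite-valued stationary function of $x$, even when it is sampled every $M$ steps.
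- **(P2)** The tail field of such a function is contained in $\mathcal P$.
- **(P3)** An elementary process that is jointly stationary with $x$ is independent of $\mathcal P$.

The field $\mathcal P$ is trivial if each of the independent sources is strongly mixing in Rosenblatt's sense or is a stationary function of an i.i.d. sequence. In general we put

$$d=E[x\mid\mathcal P],\qquad x^\circ=x-d. \tag{1}$$

These processes are orthogonal at all lags, so $x^\circ$ has a spectral density $\Phi^\circ\le\Phi_x$.

## III. The Index and Its Residual Value

Define

$$D[y]=\sum_{i=1}^N H[y_i(0)]-h[y],\qquad \Gamma[x]=\inf_W D[Wx], \tag{2}$$

where $W$ ranges over the separators. The index $I^{(1)}(W)$ of [1] is $D[Wx]$. It is unchanged when the rows of $W$ are rescaled. For independent sources, $D[s]=\sum_jg(s_j)$, where $g(s_j)=H[s_j(0)]-h[s_j]$. The second index of [1] satisfies $I^{(2)}\ge I^{(1)}$, so $\Gamma[x]$ bounds both from below.

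We collect five standard tools.

**(E1)** Entropy is upper semicontinuous under convergence in law with bounded second moments. So is the entropy rate, since $h[y]=\inf_T H[y(1),\dots,y(T)]/T$. This formula also shows that the divergence of a block of length $T$ from the product of its scalar marginals is at most $TD[y]$.

**(E2)** For a separator, $h[Wx]=h[x]+\int\log|\det W|$ (cf. [3]). For finitely many taps, "$\ge$" follows by comparison with circular convolution, which changes only boundedly many outputs. It extends to every separator by (E1), and applying it to $W^{-1}$ gives equality.

**(E3)** If $\|C\|_2<\infty$ and $\int\log|\det C|>-\infty$, there are separators $W_n$ with

$$\|W_nC-I\|_2\to0,\qquad \|W_n^{-1}-C\|_2\to0,\qquad \int\log|\det W_nC|\to0.$$

To see this, replace $C$ by $I$ where $C$ or $C^{-1}$ is large. Then approximate a.e. by Lipschitz filters that are uniformly bounded together with their inverses, using the connectedness of $GL_N(\mathbb C)$.

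**(E4)** There is a process $y^\sharp$, jointly stationary with $y$, whose entries are all independent and have the marginal laws of $y$, such that

$$\Pr\{y(0)\ne y^\sharp(0)\}\le\sqrt{D[y]/2}. \tag{3}$$

This is Marton's inequality [11], applied to long blocks and passed to a stationary weak limit.

**(E5)** Let $\bar\rho(u,v)$ be the infimum of $\|u-v\|$ over jointly stationary couplings. This is a metric on process laws [12], and unitary filters preserve it. Convergence in $\bar\rho$ implies convergence of finite-dimensional distributions and $L^1$ convergence of spectral densities.

Under (A), we also have

$$-\infty<h[x]\le h[x^\circ]\le\tfrac12\int\log\det\Phi^\circ+\text{const}. \tag{4}$$

Indeed, subtracting a finite-valued $\mathcal P$-measurable approximation of $d$ lowers block entropies by at most $o(T)$. Now apply (E1) and the Gaussian upper bound. In particular, $\Phi^\circ$ is nonsingular a.e.

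## IV. Analysis of a Minimizing Sequence

We treat two situations together.

- **(a)** $x_n=x$ is fixed and satisfies (A), and $\mathcal F=\mathcal P$.
- **(b)** The $x_n$ satisfy (A), and $D[x_n]\to0$. Their scalar marginals converge in quadratic Wasserstein distance to those of an elementary process $e$. The field $\mathcal F$ is trivial.

In both, put $x_n^\circ=x_n-E[x_n\mid\mathcal F]$. In (b), (3) and uniform square integrability give $\bar\rho(x_n,e)\to0$.

### A. Frequencies of Small Gain

We use the Gaussian Hölder inequality of [13, Theorem 1(i)]. If a centered Gaussian vector $X$ has covariance at most $\operatorname{diag}(p_kE X_k^2)$, then

$$E\prod_k \psi_k(X_k)\le\prod_k\big(E\psi_k(X_k)^{p_k}\big)^{1/p_k} \tag{5}$$

for nonnegative $\psi_k$. This is a form of the Brascamp–Lieb inequality, whose use for small-ball estimates follows [14].

*Lemma 1:* Let $y=Wx$. Suppose that for each $i$, two independent copies of $y_i(0)$ differ by at least one with probability at least $\delta/2$. For $r>0$, put $Q=r(WW^*+rI)^{-1}$ and $\beta=\int\operatorname{tr}Q$. Then

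$$\frac{\delta\beta^2}{16N}\le D[y]+\frac r2\|x\|^2. \tag{6}$$

*Proof:* Let $Q_T$ be the block Toeplitz matrix with symbol $Q$. It satisfies $0\le Q_T\le I$, and its diagonal entries are $\beta_i=\int Q_{ii}\in(0,1)$. Let $Y$ and $Y^\sharp$ be blocks of length $T$ of $y$ and $y^\sharp$. The variational formula for divergence gives

$$TD[y]\ge-\tfrac12E[Y^TQ_TY]-\log E\exp\big(-\tfrac12Y^{\sharp T}Q_TY^\sharp\big). \tag{7}$$

Since $W^*QW\le rI$, we have $\lim T^{-1}E[Y^TQ_TY]\le r\|x\|^2$.

Let $\phi_i$ be the characteristic function of $y_i(0)$, and let $X\sim N(0,Q_T)$. The last expectation in (7) equals $E\prod_{i,t}\phi_i(X_{it})$. By (5) with exponents $2/\beta_i\ge2$, it is at most

$$\prod_i\big(E|\phi_i(X_{i1})|^2\big)^{T\beta_i/2}.$$

If $\Delta_i$ is the difference of two independent copies of $y_i(0)$, then

$$E|\phi_i(X_{i1})|^2=E\exp(-\beta_i\Delta_i^2/2)\le1-\delta\beta_i/8.$$

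Substitute in (7), let $T\to\infty$, and use $\sum\beta_i^2\ge\beta^2/N$. ■

### B. Signals Carrying Little Information

The next lemma is an approximate form of the disjointness of zero-entropy and Kolmogorov systems [9], [10].

*Lemma 2:* In situation (a) or (b), let $v_n$ be stationary functions of $x_n$ with $\sup\|v_n\|<\infty$. Put $b_n=v_n+Z$, where $Z$ is independent unit white Gaussian noise. If

$$\iota_n=\limsup_{T\to\infty}T^{-1}I\big(x_n(\cdot);b_n(1),\dots,b_n(T)\big)\to0,$$

then $\langle x_n^\circ,v_n\rangle\to0$.

*Proof:* Let $\hat x(t)$ be the image of $x_n(t)$ under a fixed finite quantizer. Apply subadditivity of conditional entropy to $\hat x(M),\dots,\hat x(KM)$, given $b_n(1),\dots,b_n(KM)$ and $\mathcal F$. Dividing by $K$ and letting $K\to\infty$ gives

$$I\big(\hat x(0);b_n(0)\mid\mathcal F\big)\le H[\hat x(0)\mid\mathcal F]-h_M+M\iota_n, \tag{8}$$

where $h_M$ is the entropy rate of $(\hat x(kM))_k$ given $\mathcal F$.

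In (a), (P1) gives $h_M\ge H[\hat x(0)\mid\hat x(t),\,t\le-M]$. By (P2), the limit of this bound as $M\to\infty$ is at least $H[\hat x(0)\mid\mathcal P]$. In (b), take $M=1$. Data processing gives $H[\hat x(0)]-h_1\le D[x_n]$.

In both cases, the left side of (8) therefore tends to zero. By Pinsker's inequality,

$$\langle\hat x-E[\hat x\mid\mathcal F],b_n\rangle\to0.$$

The quantizer can be chosen to make $\limsup\|x_n-\hat x\|$ arbitrarily small. Finally, $\langle x_n^\circ,b_n\rangle=\langle x_n^\circ,v_n\rangle$. ■

### C. Approximation by a Linear Process

*Proposition 1:* In situation (a) or (b), let $y_n=W_nx_n$ and $D[y_n]\to0$. After the rows of $W_n$ are rescaled, there are separators $C_n$, constant vectors $m_n$, and elementary processes $e_n$, jointly stationary with $x_n$, such that

$$\|x_n^\circ-C_ne_n\|\to0, \tag{9}$$

$$\Pr\{y_n(0)-m_n\ne e_n(0)\}\to0, \tag{10}$$

$$\|C_nW_n-I\|_2\to0. \tag{11}$$

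*Proof:* We omit the index $n$. Choose $\delta\to0$ with $0<\delta<1/2$ and $D[y]\le\delta^8$.

Step 1) By (E2), each $y_i(0)$ has a density. Scale row $i$ so that $\Pr\{|y_i(0)-\mu_i|>1\}=\delta$, where $\mu_i$ is a median. The hypothesis of Lemma 1 then holds, and taking $r=\delta^2$ gives $\beta\to0$. Define the separators

$$F=(W^*W+\delta^2I)^{-1}W^*,\qquad B=FW.$$

The operator norm of $F(f)$ is at most $1/(2\delta)$. Also $0\le B\le I$ and $\int\operatorname{tr}(I-B)=\beta$. Hence

$$\|B-I\|_2\to0,\qquad\|Bx^\circ-x^\circ\|\to0. \tag{12}$$

The second limit uses integrability of $\Phi^\circ$ in (a), and $\bar\rho(x_n,e)\to0$ in (b).

Step 2) Let $m_i$ be the mean of $y_i(0)$ given $|y_i(0)-\mu_i|\le1$. Put

$$\bar y_i=(y_i-m_i)\mathbf 1\{|y_i-\mu_i|\le1\},\qquad\zeta=y-\bar y.$$

Then $\bar y_i$ takes values in an interval of length two. Moreover, $E[\bar y_i(0)\mid\zeta_i(0)]=0$ and $\Pr\{\zeta_i(0)\ne m_i\}=\delta$. Let $\mathcal Z$ be generated by $\zeta(\cdot)$ and $\mathcal F$. We claim that

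$$\|E[\bar y\mid\mathcal Z]\|^2\le2D[y]. \tag{13}$$

Let $\eta$ be a finite-valued $\mathcal F$-measurable process, and let $\zeta_1^T,\eta_1^T$ denote blocks. Consider the law of the $y$-block given $\zeta_1^T$. By the chain rule, its mean divergence from the product of the laws of $y_i(t)$ given $\zeta_i(t)$ is at most $TD[y]$. Further conditioning on $\eta_1^T$ adds at most $H[\eta_1^T]=o(T)$. Divergence from a product measure is superadditive, so

$$\sum_{i,t}I\big(y_i(t);\zeta_1^T,\eta_1^T\mid\zeta_i(t)\big)\le TD[y]+o(T).$$

By stationarity, for every $L$,

$$\sum_iI\big(y_i(0);\zeta_{-L}^L,\eta_{-L}^L\mid\zeta_i(0)\big)\le D[y].$$

Pinsker's inequality and martingale convergence give (13).

Step 3) Put $v=F\zeta$ and $a=FE[\bar y\mid\mathcal Z]$. By (13), $\|a\|=O(\delta^3)$. Since

$$Bx=F\bar y+v,\qquad E[Bx\mid\mathcal Z]=a+v, \tag{14}$$

we have $\|v\|\le\|x\|+o(1)$, however large $\zeta$ may be.

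Truncate $F$ to lags $|\tau|\le L$ so that the resulting output $v'$ satisfies $\|v-v'\|\le\delta$. Let $J$ be the set of pairs $(i,t)$ with $1-L\le t\le T+L$ and $\zeta_i(t)\ne m_i$. Then

$$E|J|=N\delta(T+2L),\qquad H[J]\le N(T+2L)H_2(\delta),$$

where $H_2$ is the binary entropy.

Given $J$, the block $v'(1),\dots,v'(T)$ lies in a subspace of dimension at most $k=|J|+1$. If its conditional energy is $\mathcal E$, it conveys at most $\frac k2\log(1+\mathcal E/k)$ through unit Gaussian noise. This expression is jointly concave in $(k,\mathcal E)$. The information rate in Lemma 2 therefore satisfies

$$\iota\le NH_2(\delta)+\frac{N\delta}{2}\log\Big(1+\frac{\|v'\|^2}{N\delta}\Big)\to0.$$

It follows that $\langle x^\circ,v\rangle\to0$.

Put $v^\circ=v-E[v\mid\mathcal F]$, which is $\mathcal Z$-measurable. By (12) and (14),

$$\|v^\circ\|^2=\langle Bx^\circ,v^\circ\rangle-\langle a,v^\circ\rangle=\langle x^\circ,v\rangle+o(1)\to0.$$

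Since $Bx^\circ-F\bar y=v^\circ-E[a\mid\mathcal F]$, we obtain $\|x^\circ-F\bar y\|\to0$.

Step 4) Apply the truncation of Step 2 to $y^\sharp$, obtaining $\bar y^\sharp$. By (3), $\|\bar y-\bar y^\sharp\|\le2\sqrt N\delta^2$. Hence $\|F\bar y-F\bar y^\sharp\|\le\sqrt N\delta$.

Let $\Sigma$ be the diagonal matrix of the standard deviations of the $\bar y_i(0)$, which are positive. Take $e_n=\Sigma^{-1}\bar y^\sharp$ and $C_n=F\Sigma$, and replace $W,m$ by $\Sigma^{-1}W,\Sigma^{-1}m$. Then (9)–(11) hold. ■

## V. Analysis of the Limit

### A. Limits of Linear Processes

The first lemma is a stable version of the uniqueness of non-Gaussian linear representations [2], [4].

*Lemma 3:* Let $e,e_n$ be elementary and $V_n$ unitary, with $\bar\rho(V_ne,e_n)\to0$. For each non-Gaussian component $e_j$, the largest modulus $a_{nj}$ of a tap in column $j$ of $V_n$ tends to one.

*Proof:* A variable $X$ with zero mean and unit variance has $|\phi_X(u)-1|\le1/2$ for $|u|\le1$. For $0<a\le1$, define

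$$\lambda_X(a)=\sup_{0<u\le a}\frac{|\log\phi_X(u)+u^2/2|}{u^2},\qquad\nu_X(a)=\int_0^1\lambda_X(au)\,du,$$

and set both to zero at $a=0$. The function $\lambda_X$ is continuous and nondecreasing. It vanishes identically only for Gaussian $X$, since a Gaussian law is determined by its characteristic function near zero.

For non-Gaussian $X$ and $a<1$, we have $\nu_X(a)<\nu_X(1)$. Otherwise $\lambda_X(au)=\lambda_X(u)$ for all $u$, and iteration would give $\lambda_X=0$.

If $Y=\sum c_kX_k$ with independent standardized terms and $\sum c_k^2=1$, additivity of $\log\phi$ gives

$$\nu_Y(1)\le\sum_kc_k^2\nu_{X_k}(|c_k|).$$

The taps in each row and each column of a unitary filter have squares summing to one. Therefore

$$\sum_i\nu_{(V_ne)_i}(1)\le\sum_j\nu_{e_j}(a_{nj}). \tag{15}$$

By (U), every subsequence has a further subsequence along which $\bar\rho(e_n,e')\to0$ for some elementary $e'$. Along it, $V_ne\to e'$ and $V_n^*e'\to e$ in law. By Fatou's lemma, $\nu_X(1)$ is lower semicontinuous in the law of $X$. Applying (15) in both directions gives

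$$\sum_j\nu_{e_j}(1)\le\sum_i\nu_{e'_i}(1)\le\liminf\sum_j\nu_{e_j}(a_{nj}).$$

The assertion follows. ■

*Lemma 4:* Let $u$ have an a.e. nonsingular spectral density $\Phi$. Suppose that $\bar\rho(u,C_ne_n)\to0$ for linear processes $C_ne_n$. Put $U_n=(C_nC_n^*)^{-1/2}C_n$ and $\tilde u=\Phi^{-1/2}u$. Then

$$\|C_n-\Phi^{1/2}U_n\|_2\to0,\qquad\bar\rho(\tilde u,U_ne_n)\to0, \tag{16}$$

and $u$ is linear.

*Proof:* By (E5), $C_nC_n^*\to\Phi$ in $L^1$. The Powers–Størmer inequality $\operatorname{tr}(R^{1/2}-S^{1/2})^2\le\operatorname{tr}|R-S|$ gives the first limit. Under suitable couplings, it follows that $\|\Phi^{1/2}(\tilde u-U_ne_n)\|\to0$.

The spectral density of $\tilde u-U_ne_n$ is at most $4I$. The set where the least eigenvalue of $\Phi$ is below $\epsilon$ has measure tending to zero with $\epsilon$. This proves the second limit.

Consequently $\bar\rho(e_m,U_m^*U_ne_n)\to0$ as $m,n\to\infty$. Fixing a large $n$ and using (U) shows that the marginals of the $e_m$ are uniformly square integrable. Along a subsequence, they converge to those of an elementary process $e$. Then

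$$\bar\rho(\tilde u,U_ne)\to0,\qquad\bar\rho(U_m^*U_ne,e)\to0.$$

Let $\mathcal J$ index the non-Gaussian components of $e$. The taps of $U_m^*U_n$ are the $L^2$ inner products of columns of $U_n$ with delayed columns of $U_m$. By Lemma 3, each column $j\in\mathcal J$ of $U_n$ is within $o(1)$ of a signed, delayed column of $U_m$. These columns are therefore totally bounded in $L^2$ modulo delays.

Delaying a column does not change the law of $U_ne$. After choosing delays and a subsequence, we may thus assume that the columns in $\mathcal J$ converge in $L^2$. Their limits are orthonormal a.e. Complete them measurably to a unitary filter $U$.

The non-Gaussian part of $U_ne$ converges in mean square to that of $Ue$. The remaining part is independent and Gaussian. Its spectral density is $I$ minus the projection onto the columns in $\mathcal J$, and this converges in $L^1$. Hence $\tilde u$ has the law of $Ue$. Thus $U^*\tilde u$ is elementary, and $u=\Phi^{1/2}U(U^*\tilde u)$ is linear. ■

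### B. Processes With Zero Residual Value

*Theorem 1:* Let $x$ satisfy (A). If $\Gamma[x]=0$, then $x^\circ=x-E[x\mid\mathcal P]$ is linear and independent of $\mathcal P$. Conversely, if $x$ is linear, then $\Gamma[x]=0$. In particular, if $\mathcal P$ is trivial, then $\Gamma[x]=0$ if and only if $x$ is linear.

*Proof:* Suppose $\Gamma[x]=0$. By Proposition 1, $x^\circ$ is a $\bar\rho$-limit of linear processes. By (4) and Lemma 4, it is linear. Independence follows from (P3).

Conversely, let $x=Ce$, and take $W_n$ from (E3). Put $\ell=\int\log|\det C|$, which is finite by the Gaussian bound on $h[x]$. Since $W_nx\to e$ in mean square, (E1) and (E2) give

$$\limsup\sum_iH[(W_nx)_i(0)]\le h[e],\qquad h[W_nx]\to h[x]-\ell.$$

As $D\ge0$, this shows that $h[e]$ is finite. Also $W_n^{-1}e\to x$ in mean square, so $h[x]\ge h[e]+\ell$. Therefore $D[W_nx]\to0$. ■

*Theorem 2:* Let $x=As$ satisfy (A), with independent sources and trivial $\mathcal P$. Then $\Gamma[x]=0$ if and only if every source is linear. Thus one nonlinear source forces a positive lower bound on $I^{(1)}$ and $I^{(2)}$, valid for all separators.

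*Proof:* We have $\Gamma[x]=\Gamma[s]$. By Theorem 1, it suffices to show that if the vector $s$ is linear, then so is each source.

Whiten the sources separately, and write the result as $Ue$ with $U$ unitary. Fix $j$, and put $R=U^*E_{jj}U$, where $E_{jj}$ is the projection onto coordinate $j$. Delaying source $j$ does not change the joint law. Hence, with $z^{-1}$ the unit delay, the unitary filter

$$V_m=(I-R)+z^{-m}R$$

preserves the law of $e$.

Let $e_k$ be non-Gaussian. By Lemma 3, the largest tap modulus in column $k$ of $V_m$ tends to one. Taps of square-integrable filters vanish at infinity, so this limit is the largest tap modulus in column $k$ of either $I-R$ or $R$.

The squared norms of those two columns sum to one, so one column must vanish. This means that $U_{jk}=0$ a.e. or $|U_{jk}|=1$ a.e. The whitened source $j$ is therefore either $U_{jk}e_k$ for a single $k$, or Gaussian. In both cases it is linear. ■

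### C. The Exceptional Sources

*Theorem 3:* Let $N=1$, let $x$ satisfy (A), and suppose that $\Phi_x\le K\Phi^\circ$ a.e. for some constant $K$. Then $\Gamma[x]=0$ if and only if one of the following holds.

1. The process $x$ is linear.
2. The process $x^\circ$ is Gaussian, and there are all-pass filters $u_n$ with $E|(u_nd')(0)|\to0$, where $d'=(\Phi^\circ)^{-1/2}d$.

*Proof:* Suppose $\Gamma[x]=0$. By Theorem 1, $x=c(e+d')$, where $|c|^2=\Phi^\circ$ and $d'=c^{-1}d$ is independent of $e$. If $e$ is Gaussian, we take $c>0$, in agreement with condition 2. The spectral density of $d'$ is at most $K$.

Take the scalar separators $w_n$ of Proposition 1. Put $k_n=w_nc$ and $u_n=\overline{U_n}\,c/|c|$, with $U_n$ as in Lemma 4. By (11) and (16),

$$k_n-u_n\to0\ \text{in measure},\qquad\bar\rho(u_ne,e_n)\to0. \tag{17}$$

By (10) and independence, uniformly in $\omega$,

$$1-\omega^2/2-o(1)\le|\phi_{y_n(0)}(\omega)|\le|\phi_{(k_ne)(0)}(\omega)|.$$

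At $\omega=\theta/\|k_n\|_2$, (U) shows that the right side is $1-\theta^2/2+o(\theta^2)$, uniformly in $n$. Letting $n\to\infty$ and then $\theta\to0$ gives $\limsup\|k_n\|_2\le1$. With (17), this implies $\|k_n-u_n\|_2\to0$. Consequently

$$\|y_n-u_ne-u_nd'\|\to0.$$

Consider any subsequential limit $(X,X')$ in law of $((u_ne)(0),(u_nd')(0))$. Its components are independent and centered, and $X$ has variance one by (U). By (10) and Fatou's lemma, $X+X'$ has variance at most one. Hence $X'=0$. Since the variances are bounded, $E|(u_nd')(0)|\to0$.

If $e$ is Gaussian, this is condition 2. Otherwise, Lemma 3 and (17) show that $u_n$ approaches a signed delay in $L^2$. Then $E|d'(0)|=0$, and $x$ is linear.

For the converse, condition 1 is covered by Theorem 1. Under condition 2, write $x=c(G+d')$ with $c=(\Phi^\circ)^{1/2}$. Here $G$ is unit white Gaussian noise, independent of $d'$ by (P3). By (4) and (E3), there are separators $w_n$ with

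$$\|w_nc-u_n\|_2\to0,\qquad\int\log|w_nc|\to0.$$

Then $(w_nx)(0)$ has bounded variance and converges in law to $G(0)$. By (E1) and independence,

$$\limsup H[(w_nx)(0)]\le H[G(0)],\qquad h[w_nx]\ge h[w_ncG]\to H[G(0)]. \tag{18}$$

Thus $D[w_nx]\to0$. ■

### D. Nearly Linear Sources

*Theorem 4:* Fix non-Gaussian laws $p_1,\dots,p_N$ with zero mean and unit variance, and fix $\epsilon>0$. There is $\gamma>0$ with the following property.

Let $x=As$ satisfy (A), with independent sources. Suppose that $\sum_jg(s_j)\le\gamma$, and that the law of each $s_j(0)$ is within $\gamma$ of $p_j$ in quadratic Wasserstein distance. Then for every separator with $I^{(1)}(W)\le2\gamma$, there are a permutation $\pi$, delays $\tau_j$, and constants $a_j,b_j$ such that

$$\Pr\{|a_jy_{\pi(j)}(t-\tau_j)+b_j-s_j(t)|>\epsilon\}\le\epsilon\quad\text{for all }j,t. \tag{19}$$

In particular, (19) holds for every separator whose index is within $\gamma$ of the infimum.

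*Proof:* Suppose there are counterexamples with $\gamma\to0$. Absorbing $A$ into $W$ puts us in situation (b), with $x_n=s_n$ and with $e$ having marginals $p_j$.

By (9), $\bar\rho(e,C_ne_n)\to0$. By (16), $\|C_n-U_n\|_2\to0$ and $\bar\rho(U_n^*e,e_n)\to0$. Lemma 3 shows that every row of $U_n$ has a tap of modulus tending to one. These taps eventually lie in different columns, since the columns have unit norm.

Thus $C_n$ is within $o(1)$ in $L^2$ of a signed permutation with delays. Equations (9) and (10) now give (19) for large $n$, a contradiction. The last assertion follows from $I^{(1)}(A^{-1})=\sum_jg(s_j)\le\gamma$. ■

## VI. Example

Write $\chi(u)=\exp(2\pi\mathrm iu)$. Fix an irrational number $\alpha$, and let $\omega,\theta$ be independent and uniform on $[0,1)$. The complex chirp

$$\xi(t)=\chi(\alpha t^2+\omega t+\theta)$$

is generated by the skew shift $(\omega,\theta)\mapsto(\omega+2\alpha,\theta+\omega+\alpha)$. It is therefore stationary and ergodic [15]. It is also white, and $E[\xi(t)\xi(t')]=0$.

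Let $1_+$ be the complex filter that passes the band $(0,1/2)$. Then $\sigma=2\operatorname{Re}(1_+\xi)$ is a real white process of unit variance. With $G$ an independent unit white Gaussian noise, define

$$s=G+\sigma. \tag{20}$$

The proof below combines radar pulse compression [16] with the fractional Talbot effect [17].

*Theorem 5:* The source (20) is ergodic, satisfies (A), and has constant spectral density. It is not linear, but $\Gamma[s]=0$. For two independent copies of $s$, the index $I^{(1)}$ tends to zero along separators whose outputs each contain equal power from both sources.

*Proof:* Ergodicity holds because $G$ is i.i.d. Also $\Phi_s=2$ and $h[s]\ge h[G]$.

Step 1) We construct all-pass filters that compress $\sigma$. For $v(f)=\sum_kv_k\chi(-fk)$ in $L^2$, we have

$$(v\xi)(0)=\chi(\theta)(S_\alpha v)(\omega),$$

where the $L^2$ isometry $S_\alpha$ multiplies $v_k$ by $\chi(\alpha k^2)$.

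By Dirichlet's theorem, $\alpha=p/q+\varepsilon$ with $0<|\varepsilon|<q^{-2}$ for arbitrarily large $q$. The sequence $\chi(pk^2/q)$ has period $q$ and modulus one. Hence $S_{p/q}$ is a combination of $q$ translations whose coefficients have squared moduli summing to one. Its norm on $L^1$ is therefore at most $\sqrt q$.

Let $\psi$ be smooth with compact support in $(0,1/2)$, and put $v(f)=\psi(f)\chi(f^2/(4\varepsilon))$. On the real line, the multiplier $\chi(\varepsilon k^2)$ acts by convolution with $|2\varepsilon|^{-1/2}\chi(-f^2/(4\varepsilon))$, up to a constant phase. The image of $v$ thus has modulus

$$|2\varepsilon|^{-1/2}\big|\hat\psi(\omega/(2\varepsilon))\big|,\qquad\hat\psi(k)=\int\psi(f)\chi(fk)\,df.$$

By Poisson summation, $S_\varepsilon v$ is the periodization of this image. Since $S_\alpha=S_{p/q}S_\varepsilon$,

$$\|S_\alpha v\|_{L^1}\le\sqrt{2q|\varepsilon|}\,\|\hat\psi\|_{L^1}\le\sqrt{2/q}\,\|\hat\psi\|_{L^1}.$$

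Let $u_q$ be the all-pass filter equal to $\chi(f^2/(4\varepsilon))$ on $(0,1/2)$. Then

$$E|(u_q\sigma)(0)|\le2\sqrt{2/q}\,\|\hat\psi\|_{L^1}+2\|1_+-\psi\|_2.$$

Letting $q\to\infty$ and then $\psi\to1_+$ in $L^2$ shows that $E|(u_q\sigma)(0)|\to0$.

Step 2) The argument for (18) applies with $c=1$ and $d'=\sigma$. It gives separators $w_q$ with $D[w_qs]\to0$.

The variables $(u_qs)(0)$ have variance two but converge in law to $N(0,1)$. They are thus not uniformly square integrable. By (U), $s$ cannot be linear.

Step 3) For two independent copies, apply $w_q$ to each and then rotate by $45^\circ$. Both outputs have bounded variance and converge in law to $N(0,1)$. The rotation preserves the joint entropy rate. Hence (18) again shows that the index tends to zero. ■

This source falls under condition 2 of Theorem 3. Indeed, by (P3), the cross-spectrum of $s^\circ$ and $G$ equals one, so $\Phi^\circ\ge1$ and we may take $K=2$.

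## VII. Discussion

The analysis in [1] is local and presupposes a minimizing normalization. The present results are global and do not require a minimizer. The source (20) has none, because attaining the value zero would make it linear.

For sources with a trivial Pinsker field, Theorems 2 and 4 give a precise meaning to the phrase "far from linear." The residual value is positive for every nonlinear source. Near a given non-Gaussian i.i.d. model, a small value of $\sum_jg(s_j)$ forces every near-minimizer to separate approximately. The constant $\gamma$ in Theorem 4 does not depend on the mixing process, the length or gain of the separator, or the form of the temporal dependence.

Lemma 4 contrasts with the large closure found in [5], [6]. The difference is that $\bar\rho$ compares whole trajectories. Theorem 1, however, does not follow from that lemma and a transportation inequality alone. The source (20) has $\Gamma=0$, although by Lemma 4 it lies at positive $\bar\rho$-distance from all linear processes. Its chirp energy survives in pulses of vanishing probability. Proposition 1 shows that only the part of the observation measurable with respect to $\mathcal P$ can be hidden in this way.

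The results have limits. The constant in Theorem 4 is obtained by compactness, and (19) is a statement in probability, not in mean square. The characterization in Theorem 3 needs one channel and spectral domination. Discrete sources, including the binary chain in [1], satisfy (A) only after noise is added.

## VIII. Conclusion

Under (A), the marginal-entropy index has infimum zero only for a linear process plus an independent zero-entropy process. For independent, strongly mixing sources, the infimum vanishes exactly in the linear case. Ergodicity and a flat spectrum do not suffice, as a chirp in Gaussian noise shows. It remains open whether mixing in the weaker, ergodic-theoretic sense excludes such exceptions, and what the best dependence of $\gamma$ on $\epsilon$ is in Theorem 4.
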